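# HOW FAR RATIONAL DEPENDENCE CAN REDUCE THE HIGH-RESOLUTION PCM ERROR OF A FRAME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borodachov and Wang proved that the rounding errors of the frame coefficients of an absolutely continuous signal become independent and uniform, as the step tends to zero, exactly when the frame vectors are linearly independent over $\mathbb Q$. The normalized error of linear reconstruction from $N$ vectors of length at most one is then at best of order $N^{-1/2}$. We determine how much smaller the limiting error can be when rational relations are allowed. In each fixed dimension, its least possible $L^p$ size has order $N^{-1}$ for $0<p<1$, order $N^{-1/p}$ for $1<p\le 2$, and order $N^{-1/2}$ for $2\le p<\infty$. At $p=1$ our bounds differ by a logarithm. The limiting mean square error is always at least one third of the best white noise value, and this constant is sharp. Rational independence of every four vectors keeps the error at the white noise level with probability bounded below, whereas independence of every three does not.

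*Key words and phrases.* Finite frame, PCM, White Noise Hypothesis, linear reconstruction, rational relations, sawtooth function, Szemerédi–Trotter theorem.

## 1. Introduction and main results

A signal is often digitized by taking more linear measurements than its dimension requires, rounding each one, and recombining the rounded values linearly. This is pulse-code modulation (PCM) with linear reconstruction. Since the work of Bennett [2], its accuracy has usually been predicted by treating the rounding errors as independent noise. We study how much better than this prediction the scheme can be.

Let $F=[\mathbf u_1,\dots,\mathbf u_N]$ and $G=[\mathbf v_1,\dots,\mathbf v_N]$ be real $d\times N$ matrices with $FG^T=I_d$, so that
$$\mathbf x=\sum_{j=1}^N\langle \mathbf x,\mathbf v_j\rangle\,\mathbf u_j,\qquad \mathbf x\in\mathbb R^d .$$
We call $G$ a *frame* and $F$ a *dual* of $G$. The *canonical dual* is $(GG^T)^{-1}G$, and $G$ is *tight* if $GG^T$ is a multiple of $I_d$.

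Put $\tau(t)=t-\lfloor t+\frac12\rfloor$, and let the signal $\mathbf X$ be an absolutely continuous random vector in $\mathbb R^d$. Rounding its coefficients to $\Delta\mathbb Z$ and applying $F$ gives a vector $\hat{\mathbf X}$ with
$$\mathbf X-\hat{\mathbf X}=\Delta F\mathbf Z_\Delta,\qquad \mathbf Z_\Delta=\big(\tau(\langle \mathbf X,\mathbf v_j\rangle/\Delta)\big)_{j=1}^N .$$

The White Noise Hypothesis (WNH) takes the entries of $\mathbf Z_\Delta$ to be independent and uniform in $[-\frac12,\frac12]$. Under it the canonical dual has the least mean square error, and the covariance of the normalized error is
$$\tfrac1{12}(GG^T)^{-1}. \tag{1.1}$$
If all $|\mathbf v_j|\le1$, the trace of (1.1) is at least $d^2/(12N)$. Accordingly, $\Delta/\sqrt N$ is commonly quoted as the limit of linear reconstruction. For arbitrary decoders, counting quantization cells gives a lower bound of order $\Delta/N$, which nonlinear consistent reconstruction attains in several settings. See [19], [9] and [5, §2.2.2]. For fixed $\Delta$ and $N\to\infty$ the error need not tend to zero at all [21], [22], [14].

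The WNH has been justified in the high-resolution limit, where the frame is fixed and $\Delta\to0$. Following Viswanathan and Zamir [20], Jimenez, Wang and Wang [11] showed that the errors become uniform and uncorrelated if the $\mathbf v_j$ are pairwise linearly independent over $\mathbb Q$. Borodachov and Wang [4] found the entire limit law, for arbitrary lattice quantizers. For PCM they proved that $\mathbf Z_\Delta$ converges in distribution to a vector $\mathbf Z$ whose law does not depend on $\mathbf X$. Modulo 1, this vector is uniform on the subtorus determined by the rational relations among the $\mathbf v_j$. It is white noise exactly when there are no such relations.

We ask whether the other limit laws in their theorem give better reconstruction. Write
$$\mathbf R=F\mathbf Z,\qquad \|\mathbf R\|_p=(\mathbf E|\mathbf R|^p)^{1/p}=\lim_{\Delta\to0}\Delta^{-1}\big(\mathbf E|\mathbf X-\hat{\mathbf X}|^p\big)^{1/p}.$$
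Lengthening all the $\mathbf v_j$ amounts to decreasing $\Delta$, so a normalization is needed. For $N\ge d$ let
$$\varepsilon_p(d,N)=\inf\big\{\|\mathbf R\|_p:\ FG^T=I_d,\ \ |\mathbf v_j|\le1\text{ for all }j\big\}.$$

**Theorem 1.1.** *Up to positive factors depending only on $d$ and $p$,*
$$\varepsilon_p(d,N)\asymp\begin{cases}N^{-1},&0<p<1,\\ N^{-1/p},&1<p\le2,\\ N^{-1/2},&2\le p<\infty.\end{cases}$$
*For $p=1$ we have $1/(8N)\le\varepsilon_1(d,N)\le C_d\log(2N)/N$.*

One explicit family gives all the upper bounds for $p\le2$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, with $\mathbf e_{d+1}=\mathbf e_1$. Call a frame *$r$-wise independent* if every subfamily of at most $r$ of its vectors is linearly independent over $\mathbb Q$. By [4], this means that any $r$ or fewer entries of $\mathbf Z$ are independent and uniform.

**Theorem 1.2.** *Let $n\ge2$ and $0<\alpha\le1$, with $\alpha$ irrational if $d=1$. The $N=d(2n-1)$ vectors*
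$$\mathbf v_{i,j}=\mathbf e_i+\frac{j\alpha}{n}\,\mathbf e_{i+1},\qquad 1\le i\le d,\quad |j|<n,$$
*form a 2-wise independent tight frame with lengths in $[1-\alpha,1+\alpha]$. For every $\lambda>0$ the following hold.*

(i) *The vectors $\mathbf u_{i,j}=n^{-2}(n-|j|)\,\mathbf e_i$ form a dual for which*
$$\operatorname{Prob}(|\mathbf R|>\lambda)\le \frac{d^{5/2}}{N\lambda}.$$

(ii) *For the canonical dual, the covariance of $\mathbf R$ is exactly (1.1), and yet*
$$\operatorname{Prob}(|\mathbf R|>\lambda)\le \frac{C_d\log N}{N\lambda}.$$

Thus, at high resolution and with any prescribed probability less than one, a linear decoder reaches the order $\Delta/N$ without dither or feedback. Part (ii) shows that the white noise formula can give the mean square error exactly while overstating the typical error by a factor of order at least $\sqrt N/\log N$.

The lower bounds need no assumption on the rational relations or on the lengths of the vectors.

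**Theorem 1.3.** *Let $FG^T=I_d$ and let $\mathbf y\in\mathbb R^d$ be a unit vector.*

(i) *For every $\lambda>0$,*
$$\operatorname{Prob}(|\langle\mathbf R,\mathbf y\rangle|\le\lambda)\le2\lambda\sum_j|\langle\mathbf v_j,\mathbf y\rangle| .$$

(ii) *For $1<p<2$ there is $c_p>0$, depending only on $p$, such that*
$$\|\langle\mathbf R,\mathbf y\rangle\|_p\ge c_p\Big(\sum_j|\langle\mathbf v_j,\mathbf y\rangle|^p\Big)^{-1/p}.$$

In mean square, rational relations can improve on (1.1), but by a factor of at most three.

**Theorem 1.4.** *Whenever $FG^T=I_d$, the matrix $\mathbf E(\mathbf R\mathbf R^T)-\frac1{36}(GG^T)^{-1}$ is positive semidefinite. In particular,*
$$\mathbf E|\mathbf R|^2\ge\tfrac1{36}\operatorname{tr}(GG^T)^{-1}.$$
*For every $d$, the constant $\frac1{36}$ is the largest for which this inequality holds for all $N$, $F$ and $G$.*

The last theorem shows how far the independence hypothesis of [4] can be weakened if the typical error is to remain at the white noise level.

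**Theorem 1.5.** (i) *If $G$ is 4-wise independent and all $|\mathbf v_j|\le1$, then for every dual*
$$\operatorname{Prob}\big(|\mathbf R|\ge d/\sqrt{48N}\big)\ge\tfrac3{16}.$$

(ii) *Let $m\ge1$, $N=2^md$ and $0<\alpha<1$. There is a 3-wise independent tight frame of $N$ vectors, with lengths in $[1-\alpha,1+\alpha]$, whose canonical dual gives, for all $\lambda>0$,*
$$\operatorname{Prob}(|\mathbf R|>\lambda)\le \frac{d^{3/2}}{\lambda}\Big(\frac Nd\Big)^{-\gamma},\qquad \gamma=\log_2\frac\pi2=0.651\ldots$$

**Remark 1.** The mechanism behind Theorem 1.2 is known in other settings. Kesten [12] proved that sums of $n$ sawtooth values along a random arithmetic progression have a Cauchy limit at scale $\log n$. Janson [10] used such progressions as pairwise independent counterexamples to the central limit theorem. Similar gaps between $L^1$ and $L^2$ averages occur in discrepancy theory [1], [7]. Theorem 1.3(i) is a one-dimensional form of the cell counting in [19], and Theorem 1.5(i) is the standard fourth moment method [3]. To our knowledge, Theorems 1.3(ii) and 1.4, the error bounds for the frames in Theorems 1.2 and 1.5(ii), and the resulting optimal orders are new.

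**Remark 2.** All results concern the cubic lattice. The frames in Theorems 1.2 and 1.5(ii) can have lengths arbitrarily close to one, but we do not claim the same bounds for exactly equal lengths. We do not determine the order of $\varepsilon_1$, or the best exponent for 3-wise independent frames.

## 2. Proof of main theorems

We first put the limit law in a convenient form and prove Theorem 1.2. We then prove the lower bounds, where the difficulty is that the errors belonging to commensurable vectors can cancel. Theorems 1.1 and 1.5 come last. Throughout, $\mathbb T=\mathbb R/\mathbb Z$, $e(t)=\exp(2\pi\mathrm i t)$, and $C$ denotes a constant depending only on its subscripts.

Let $\Omega$ be the compact group of all homomorphisms $\theta:\mathbb R^d\to\mathbb T$, continuous or not. Choose $\theta$ according to Haar probability measure. Then
$$\mathbf E\,e(\theta(\mathbf v))=0\qquad\text{for all }\mathbf v\ne\mathbf 0. \tag{2.1}$$
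In particular, the values of $\theta$ at rationally independent vectors are independent and uniform on $\mathbb T$.

For $\mathbf k\in\mathbb Z^N$, the Riemann–Lebesgue lemma and (2.1) give
$$\lim_{\Delta\to0}\mathbf E\,e(\langle \mathbf X,G\mathbf k\rangle/\Delta)=\mathbf E\,e(\theta(G\mathbf k)).$$
Hence $G^T\mathbf X/\Delta$ modulo 1 converges in distribution to $(\theta(\mathbf v_j))_j$. Almost surely no $\theta(\mathbf v_j)$ equals $\frac12$, the discontinuity of $\tau$. We may therefore take
$$\mathbf R=\sum_j\tau(\theta(\mathbf v_j))\,\mathbf u_j .$$
This is the PCM case of [4, Theorem 1.2] in different notation.

We also use the sawtooth $B(t)=t-\lfloor t\rfloor-\frac12$. It satisfies
$$\tau(t)=B(2t)-B(t), \tag{2.2}$$
and in $L^2(\mathbb T)$ we have
$$B(t)=-\sum_{k\ne0}\frac{e(kt)}{2\pi\mathrm ik},\qquad \tau(t)=-\sum_{k\ne0}\frac{(-1)^ke(kt)}{2\pi\mathrm ik}. \tag{2.3}$$

**Lemma 2.1.** *Let $(a_{\mathbf h})_{\mathbf h\in\mathbb Z^m}$ be real and finitely supported, and let $(t,\mathbf s)$ be uniform on $\mathbb T\times\mathbb T^m$. Put*
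$$S=\sum_{\mathbf h}a_{\mathbf h}\,\tau(t+\langle\mathbf h,\mathbf s\rangle),\qquad D(\mathbf s)=\sum_{\mathbf h}a_{\mathbf h}\,e(\langle\mathbf h,\mathbf s\rangle).$$
*Then $\operatorname{Prob}(|S|>\lambda)\le\|D\|_1/(2\lambda)$ for every $\lambda>0$.*

**Proof.** For fixed $\mathbf s$, Parseval's identity gives
$$\int_{\mathbb T}S^2\,dt=\sum_{k\ge1}\frac{|D(k\mathbf s)|^2}{2\pi^2k^2}.$$
Apply Chebyshev's inequality conditionally on $\mathbf s$. Since $\min(1,\cdot)$ is subadditive and each $k\mathbf s$ is uniform on $\mathbb T^m$,
$$\operatorname{Prob}(|S|>\lambda)\le\sum_{k\ge1}\mathbf E\min\Big(1,\frac{|D(k\mathbf s)|^2}{2\pi^2k^2\lambda^2}\Big)=\mathbf E\sum_{k\ge1}\min\Big(1,\frac{|D(\mathbf s)|^2}{2\pi^2k^2\lambda^2}\Big).$$
For $y\ge0$ we have $\sum_{k\ge1}\min(1,y^2/k^2)\le\int_0^\infty\min(1,y^2/x^2)\,dx=2y$. The probability is thus at most $\sqrt2\,\|D\|_1/(\pi\lambda)$, and $\sqrt2/\pi<\frac12$. ∎

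**Proof of Theorem 1.2.** The bounds on the lengths are clear. The terms odd in $j$ cancel in $GG^T$, so
$$GG^T=\Lambda I_d,\qquad \Lambda=\sum_{|j|<n}\Big(1+\frac{j^2\alpha^2}{n^2}\Big)\ge \frac Nd .$$
If $d\ge2$, each $\mathbf v_{i,j}$ has a unique coordinate of largest modulus, and that coordinate equals 1. Hence no two of the vectors are proportional. If $d=1$, 2-wise independence follows from the irrationality of $\alpha$.

Put $t_i=\theta(\mathbf e_i)$ and $s_i=\theta(\alpha\mathbf e_{i+1}/n)$. For each $i$ the pair $(t_i,s_i)$ is uniform on $\mathbb T^2$, and $\theta(\mathbf v_{i,j})=t_i+js_i$.

(i) The weights $a_j=(n-|j|)/n^2$ satisfy $\sum a_j=1$ and $\sum ja_j=0$. Thus $\sum_j\mathbf u_{i,j}\mathbf v_{i,j}^T=\mathbf e_i\mathbf e_i^T$, and $FG^T=I_d$. The $i$th coordinate of $\mathbf R$ is $R_i=\sum_ja_j\tau(t_i+js_i)$. The corresponding polynomial is the Fejér kernel
$$D(s)=\frac1{n^2}\Big|\sum_{j=0}^{n-1}e(js)\Big|^2,\qquad \|D\|_1=\frac1n .$$
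By Lemma 2.1,
$$\operatorname{Prob}(|\mathbf R|>\lambda)\le\sum_i\operatorname{Prob}\big(|R_i|>\lambda/\sqrt d\big)\le\frac{d^{3/2}}{2n\lambda}\le\frac{d^{5/2}}{N\lambda}.$$

(ii) By 2-wise independence, $\mathbf Z$ is centered with covariance $\frac1{12}I_N$. This gives (1.1). Furthermore,
$$\Lambda\mathbf R=\sum_i\Big(\mathbf e_i\sum_{|j|<n}\tau(t_i+js_i)+\mathbf e_{i+1}\sum_{|j|<n}\frac{j\alpha}n\,\tau(t_i+js_i)\Big).$$
Each of the $2d$ inner sums has monotone coefficients of modulus at most 1. By summation by parts, its polynomial satisfies $|D(s)|\le C\min(n,1/|s|)$ for $|s|\le\frac12$. So $\|D\|_1\le C\log n$. If $|\mathbf R|>\lambda$, one of these sums exceeds $\Lambda\lambda/(2d)$ in modulus, and Lemma 2.1 completes the proof. ∎

The main step toward Theorem 1.3 is a Hausdorff–Young inequality for dilates of $B$. It relies on two classical results.

**Proposition 2.2** (Szemerédi–Trotter [18]). *For $r\ge2$, the number of lines containing at least $r$ of $n$ given points in $\mathbb R^2$ is at most $C(n^2/r^3+n/r)$.*

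**Proposition 2.3** (Marcinkiewicz interpolation; see [17, Chapter V, §3]). *Let $T$ be a linear map from functions on a finite set $W$ to random variables. Let $2<r_0<q<r_1<\infty$ and $1/p+1/q=1$. Suppose that*
$$\|T1_A\|_r\le L\,(\#A)^{1-1/r}$$
*for all $A\subset W$ and $r\in\{r_0,r_1\}$. Then $\|Tb\|_q\le C_{q,r_0,r_1}L\,\|b\|_{\ell^p}$ for all $b$.*

The next lemma is a standard consequence of Proposition 2.2; compare [15].

**Lemma 2.4.** *Let $A\subset\mathbb R^d$ have $M$ elements, and let $\Sigma$ be a set of $K$ positive numbers, where $1\le K\le M^2$. The equation*
$$\mathbf a_3-\mathbf a_4=\sigma(\mathbf a_1-\mathbf a_2)$$
*has at most $CK^{1/2}M^3$ solutions with $\mathbf a_1,\dots,\mathbf a_4\in A$ and $\sigma\in\Sigma$.*

**Proof.** A linear functional that is injective on $A$ maps distinct solutions to distinct solutions. We may thus assume $A\subset\mathbb R$. The number of solutions is then $\sum_\ell r_\ell^2$, where $\ell$ runs over the lines with slope in $\Sigma$, and $r_\ell\le M$ is the number of points of $A\times A$ on $\ell$.

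Put $r_*=2M/\sqrt K\ge2$. Since $\sum_\ell r_\ell=KM^2$, the lines with $r_\ell<r_*$ contribute at most $2K^{1/2}M^3$. For $r_*\le r\le M$, Proposition 2.2 shows that at most $CM^4/r^3$ lines have $r\le r_\ell<2r$. These lines contribute at most $CM^4/r$. Summing over $r=r_*,2r_*,4r_*,\dots$ gives at most $CM^4/r_*$, as required. ∎

Let $P$ be the set of nonzero vectors in $\mathbb R^d$ whose first nonzero coordinate is positive.

**Lemma 2.5.** *Let $1<p<2$ and $1/p+1/q=1$. For every finite $W\subset P$ and all real $c_{\mathbf w}$,*
$$\Big(\sum_{\mathbf w\in W}|c_{\mathbf w}|^q\Big)^{1/q}\le C_p\Big\|\sum_{\mathbf w\in W}c_{\mathbf w}B(\theta(\mathbf w))\Big\|_p .$$

**Proof.** We construct a biorthogonal system by Möbius inversion, a device used for such series by Davenport [8] and Bourgain [6]. Let $\mu$ be the Möbius function. For $\mathbf v\in P$ set
$$\Psi_{\mathbf v}=\sum_{k\ge1}\frac{\mu(k)}k\,e(\theta(\mathbf v/k)).$$
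By (2.1) this series is orthogonal, so it converges in $L^2(\Omega)$. For $\mathbf v,\mathbf w\in P$, (2.1) and (2.3) give
$$-2\pi\mathrm i\,\mathbf E\big(B(\theta(\mathbf w))\overline{\Psi_{\mathbf v}}\big)=\sum_{\substack{k,l\ge1\\ kl\mathbf w=\mathbf v}}\frac{\mu(k)}{kl}=\begin{cases}1,&\mathbf v=\mathbf w,\\0,&\mathbf v\ne\mathbf w.\end{cases} \tag{2.4}$$
Indeed, the sum is empty unless $\mathbf v=n\mathbf w$ for a positive integer $n$, and then it equals $n^{-1}\sum_{k\mid n}\mu(k)$.

Define $Tb=\sum_{\mathbf v\in W}b_{\mathbf v}\Psi_{\mathbf v}$. Let $A\subset W$ have $M\ge1$ elements. For $K=1,2,4,\dots$ put
$$D_k=\sum_{\mathbf v\in A}e(\theta(\mathbf v/k)),\qquad H_K=\sum_{K\le k<2K}\frac{\mu(k)}kD_k,$$
so that $T1_A=\sum_KH_K$. We have
$$\|H_K\|_\infty\le M,\qquad\|H_K\|_2\le M^{1/2},\qquad\|H_K\|_2\le MK^{-1/2}. \tag{2.5}$$
The second bound uses orthogonality in $\mathbf v$ for fixed $k$. The third uses orthogonality in $k$ for fixed $\mathbf v$.

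We claim that
$$\|H_K\|_4^4\le CK^{-1/2}M^3. \tag{2.6}$$
If $K>M^2$, then (2.5) gives $\|H_K\|_4^4\le M^4/K\le K^{-1/2}M^3$. Suppose $K\le M^2$. By the Cauchy–Schwarz inequality,
$$\|H_K\|_4^4\le K^{-2}\sum_{K\le k,l<2K}\mathbf E\big(|D_k|^2|D_l|^2\big).$$
By (2.1), the expectation is the number of solutions in $A$ of $\mathbf a_3-\mathbf a_4=(l/k)(\mathbf a_1-\mathbf a_2)$. For each $k$, apply Lemma 2.4 with $\Sigma=\{l/k:K\le l<2K\}$. The total is at most $K^{-2}\cdot K\cdot CK^{1/2}M^3$, which proves (2.6).

Fix $2<r<\infty$. Use Hölder's inequality between $L^2$ and $L^4$ if $r\le4$, and between $L^4$ and $L^\infty$ otherwise. The first two bounds in (2.5), together with (2.6), yield
$$\|H_K\|_r\le CK^{-\delta}M^{1-1/r}$$
with $\delta=\delta(r)>0$. Summing over $K$ gives $\|T1_A\|_r\le C_rM^{1-1/r}$. Proposition 2.3 now shows that $\|Tb\|_q\le C_p\|b\|_{\ell^p}$.

Finally, let $S=\sum c_{\mathbf w}B(\theta(\mathbf w))$. For real $b$, (2.4) gives
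$$\Big|\sum_{\mathbf w}c_{\mathbf w}b_{\mathbf w}\Big|=2\pi\big|\mathbf E(S\,\overline{Tb})\big|\le C_p\|S\|_p\|b\|_{\ell^p}.$$
Taking the supremum over $\|b\|_{\ell^p}\le1$ proves the lemma. ∎

**Proof of Theorem 1.3.** Put $a_j=\langle\mathbf u_j,\mathbf y\rangle$. Since $GF^T=I_d$,
$$S(\theta):=\langle\mathbf R,\mathbf y\rangle=\sum_ja_j\tau(\theta(\mathbf v_j)),\qquad\sum_ja_j\mathbf v_j=\mathbf y. \tag{2.7}$$

(i) Let $\theta_t(\mathbf v)=\theta(\mathbf v)+t\langle\mathbf v,\mathbf y\rangle$ modulo 1. By invariance of Haar measure, $S(\theta_t)$ has the same law for every real $t$. Put $L=\sum_j|\langle\mathbf v_j,\mathbf y\rangle|$.

For fixed $\theta$, the function $t\mapsto S(\theta_t)$ has at most $UL+N$ jumps on $[0,U]$. Between jumps it is affine with slope $\sum_ja_j\langle\mathbf v_j,\mathbf y\rangle=1$. On each such interval, the set where $|S(\theta_t)|\le\lambda$ has length at most $2\lambda$. By Fubini's theorem,
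$$U\operatorname{Prob}(|S|\le\lambda)\le2\lambda(UL+N+1).$$
Divide by $U$ and let $U\to\infty$.

(ii) We may discard zero vectors. Replacing $(a_j,\mathbf v_j)$ by $(-a_j,-\mathbf v_j)$ preserves (2.7) almost surely, so we may also assume that all $\mathbf v_j\in P$.

Let $W$ be the set of all the vectors $\mathbf v_j$ and $2\mathbf v_j$. Applying (2.2) and collecting terms, we obtain
$$S=\sum_{\mathbf w\in W}c_{\mathbf w}B(\theta(\mathbf w)),\qquad\sum_{\mathbf w\in W}c_{\mathbf w}\mathbf w=\sum_ja_j(2\mathbf v_j-\mathbf v_j)=\mathbf y .$$
By Hölder's inequality and Lemma 2.5,
$$1=\sum_{\mathbf w\in W}c_{\mathbf w}\langle\mathbf w,\mathbf y\rangle\le C_p\|S\|_p\Big((1+2^p)\sum_j|\langle\mathbf v_j,\mathbf y\rangle|^p\Big)^{1/p}.$$
This proves (ii). ∎

Lemma 2.5 fails at $p=2$, because the Gram matrices of the dilates of $B$ have arbitrarily small eigenvalues [13]. Theorem 1.4 therefore needs a different argument. We begin with the quadratic form that describes dilation by powers of two. For a finitely supported real sequence $x=(x_\nu)_{\nu\ge0}$, define
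$$\ell(x)=\sum_\nu4^\nu x_\nu,\qquad w(x)=\sum_{\nu:\,x_\nu\ne0}4^\nu,\qquad Q(x)=\sum_\nu4^\nu x_\nu^2-\sum_{\kappa<\nu}4^\kappa x_\kappa x_\nu .$$

**Lemma 2.6.** *For every such $x$, we have $Q(x)\ge0$ and $\ell(x)^2\le3w(x)Q(x)$.*

**Proof.** Assume $x\ne0$, and let $\nu$ be the largest index in its support. Both assertions follow from
$$\ell(x)^2\le\min\{3w(x),4^{\nu+1}\}\,Q(x), \tag{2.8}$$
which we prove by induction on the size of the support. If the support is $\{\nu\}$, then $\ell(x)^2=4^\nu Q(x)$ and (2.8) holds.

Otherwise, let $x'$ be obtained from $x$ by setting $x_\nu$ equal to zero. Put
$$\xi=x_\nu,\qquad\eta=4^{-\nu}\ell(x'),\qquad\rho=\min\{3\cdot4^{-\nu}w(x'),1\}\in(0,1].$$
The induction hypothesis gives $Q(x')\ge4^\nu\eta^2/\rho$. Since $Q(x)=4^\nu(\xi^2-\xi\eta)+Q(x')$ and $\rho\le1$,
$$Q(x)\ge4^\nu\Big[\Big(\xi-\frac\eta2\Big)^2+\frac3{4\rho}\,\eta^2\Big].$$
Also $\ell(x)=4^\nu\big[(\xi-\frac\eta2)+\frac32\eta\big]$. The Cauchy–Schwarz inequality therefore gives
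$$\ell(x)^2\le4^\nu(1+3\rho)\,Q(x).$$
Now $1+3\rho\le4$, and
$$4^\nu(1+3\rho)\le4^\nu(3+\rho)\le3\cdot4^\nu+3w(x')=3w(x).$$
This proves (2.8). ∎

**Lemma 2.7.** *For positive integers $n_1,\dots,n_M$, not necessarily distinct, and real $a_1,\dots,a_M$,*
$$\Big(\sum_ja_jn_j\Big)^2\le36\Big(\sum_jn_j^2\Big)\int_0^1\Big(\sum_ja_j\tau(n_jt)\Big)^2dt .$$

**Proof.** Write $n_j=2^{\nu_j}m_j$ with $m_j$ odd, and write $a_j=n_jc_j$. For a pair $i,j$, let $k=n_i/\gcd(n_i,n_j)$ and $l=n_j/\gcd(n_i,n_j)$. Formula (2.3) gives the following known variant of Franel's integral:
$$\int_0^1\tau(n_it)\tau(n_jt)\,dt=\frac1{2\pi^2kl}\sum_{h\ge1}\frac{(-1)^{(k+l)h}}{h^2}=\frac{\gcd(n_i,n_j)^2}{12\,n_in_j}\,\chi_{ij}.$$
Here $\chi_{ij}=1$ if $\nu_i=\nu_j$, and $\chi_{ij}=-\frac12$ otherwise.

Jordan's totient $J(r)=r^2\prod_{\wp\mid r}(1-\wp^{-2})$, where $\wp$ runs over primes, is positive and satisfies $\sum_{r\mid m}J(r)=m^2$. Thus
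$$\gcd(n_i,n_j)^2=4^{\min(\nu_i,\nu_j)}\sum_{r\mid m_i,\ r\mid m_j}J(r).$$
For each odd $r$, define a sequence $x^{(r)}$ by letting $x^{(r)}_\nu$ be the sum of those $c_j$ for which $\nu_j=\nu$ and $r\mid m_j$. Interchanging sums, we get
$$12\int_0^1\Big(\sum_ja_j\tau(n_jt)\Big)^2dt=\sum_rJ(r)\,Q(x^{(r)}),$$
$$\sum_ja_jn_j=\sum_rJ(r)\,\ell(x^{(r)}),\qquad\sum_jn_j^2\ge\sum_rJ(r)\,w(x^{(r)}).$$
By Lemma 2.6 and the Cauchy–Schwarz inequality,
$$\Big(\sum_rJ(r)\,\ell(x^{(r)})\Big)^2\le3\Big(\sum_rJ(r)\,w(x^{(r)})\Big)\Big(\sum_rJ(r)\,Q(x^{(r)})\Big).$$
The assertion follows. ∎

**Proof of Theorem 1.4.** Fix a unit vector $\mathbf y$ and use the notation (2.7). As before, assume that all $\mathbf v_j\in P$; this does not change $GG^T$.

Group the indices into classes, putting $i$ and $j$ together when $\mathbf v_i$ is a rational multiple of $\mathbf v_j$. In a class $I$ we can write $\mathbf v_j=n_j\mathbf w_I$ with positive integers $n_j$. Then
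$$S=\sum_IS_I,\qquad S_I=\sum_{j\in I}a_j\tau(n_j\theta(\mathbf w_I)).$$
Any two of the $\mathbf w_I$ are rationally independent, so the $S_I$ are centered and pairwise independent.

For $j\in I$ put
$$b_j=n_j\,\frac{\sum_{i\in I}a_in_i}{\sum_{i\in I}n_i^2}.$$
Then $\sum_jb_j\mathbf v_j=\sum_ja_j\mathbf v_j=\mathbf y$. By Lemma 2.7,
$$\mathbf ES^2=\sum_I\mathbf ES_I^2\ge\frac1{36}\sum_I\frac{(\sum_{j\in I}a_jn_j)^2}{\sum_{j\in I}n_j^2}=\frac1{36}\sum_jb_j^2 .$$
The shortest solution of $G\mathbf b=\mathbf y$ has squared length $\mathbf y^T(GG^T)^{-1}\mathbf y$. This proves the matrix inequality.

For sharpness, let $1\le i\le d$ and $0\le j<n$, and take
$$\mathbf v_{i,j}=2^{-j}\mathbf e_i,\qquad\mathbf u_{i,j}=\frac{1-j/n}{\sigma_n}\,\mathbf e_i,\qquad\sigma_n=\sum_{j=0}^{n-1}\Big(1-\frac jn\Big)2^{-j}.$$
Then $FG^T=I_d$ and $\sigma_n\to2$. Fix $i$ and write $B_j=B(\theta(2^{-j}\mathbf e_i))$. By (2.2),
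$$\sigma_nR_i=\sum_{j=0}^{n-1}\Big(1-\frac jn\Big)(B_{j-1}-B_j)=B_{-1}-\frac1n\sum_{j=0}^{n-1}B_j .$$
Formula (2.3) gives $\mathbf E(B_jB_k)=2^{-|j-k|}/12$. The last average therefore has second moment at most $1/(4n)$, while $\mathbf EB_{-1}^2=\frac1{12}$. As $n\to\infty$,
$$\mathbf E|\mathbf R|^2\to\frac d{48},\qquad\operatorname{tr}(GG^T)^{-1}\to\frac{3d}4 .$$
The ratio tends to $\frac1{36}$. ∎

**Proof of Theorem 1.1.** Suppose all $|\mathbf v_j|\le1$. Theorem 1.3(i) gives $\operatorname{Prob}(|\mathbf R|>1/(4N))\ge\frac12$, which proves the lower bounds for $p\le1$. Theorem 1.3(ii) proves them for $1<p<2$. For $p\ge2$, use $\|\mathbf R\|_p\ge\|\mathbf R\|_2$, Theorem 1.4, and
$$\operatorname{tr}(GG^T)^{-1}\ge\frac{d^2}{\operatorname{tr}(GG^T)}\ge\frac{d^2}N. \tag{2.9}$$

For the upper bounds we may pad $F$ and $G$ with zero columns. If $N<3d$, an orthonormal basis suffices. Assume $N\ge3d$.

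For $p\le2$, take the largest $n$ with $d(2n-1)\le N$. Then $n\ge2$ and $d(2n-1)\ge N/3$. Use the frame and dual of Theorem 1.2(i), with $G$ halved and $F$ doubled so that all $|\mathbf v_j|\le1$. This scaling preserves the rational relations, and hence the law of $\mathbf Z$. Thus $|\mathbf R|\le\sqrt d$ and
$$\mathbf E|\mathbf R|^p\le\int_0^{\sqrt d}p\lambda^{p-1}\min\Big(1,\frac{C_d}{N\lambda}\Big)\,d\lambda .$$
The integral is $O(N^{-p})$ for $p<1$, $O(N^{-1}\log 2N)$ for $p=1$, and $O(N^{-1})$ for $p>1$.

For $p>2$, let $n=\lfloor N/d\rfloor$ and choose rationally independent $\beta_1,\dots,\beta_n\in[\frac12,1]$. Take the vectors $\beta_j\mathbf e_i$ with the canonical dual. Each coordinate of $\mathbf R$ is a sum of $n$ independent centered variables of modulus at most $2/n$. Hoeffding's inequality gives $\|\mathbf R\|_p\le C_{d,p}\,n^{-1/2}$. ∎

**Proof of Theorem 1.5.** (i) Any four entries of $\mathbf Z$ are independent and centered, with $\mathbf EZ_j^2=\frac1{12}$ and $\mathbf EZ_j^4=\frac1{80}\le3(\mathbf EZ_j^2)^2$. Expanding the fourth power gives $\mathbf ER_i^4\le3(\mathbf ER_i^2)^2$ for each coordinate. By Minkowski's inequality, $\mathbf E|\mathbf R|^4\le3(\mathbf E|\mathbf R|^2)^2$. The Paley–Zygmund inequality then yields
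$$\operatorname{Prob}\big(|\mathbf R|^2\ge\tfrac14\mathbf E|\mathbf R|^2\big)\ge\tfrac13\big(\tfrac34\big)^2=\tfrac3{16}.$$
Finally, by (2.9),
$$\mathbf E|\mathbf R|^2=\tfrac1{12}\operatorname{tr}(FF^T)\ge\tfrac1{12}\operatorname{tr}(GG^T)^{-1}\ge \frac{d^2}{12N}.$$

(ii) Choose $\boldsymbol\beta=(\beta_1,\dots,\beta_m)$ such that $1,\beta_1,\dots,\beta_m$ are rationally independent and $\sum_l|\beta_l|\le\alpha$. Put
$$\mathbf v_{i,\mathbf h}=(1+\langle\mathbf h,\boldsymbol\beta\rangle)\,\mathbf e_i,\qquad1\le i\le d,\quad\mathbf h\in\{-1,1\}^m .$$
The lengths lie in $[1-\alpha,1+\alpha]$, and $GG^T=\Lambda I_d$ with $\Lambda=2^m(1+|\boldsymbol\beta|^2)$.

A rational relation among at most three of these vectors splits into relations on the coordinate axes. A nontrivial relation on one axis would give an affine dependence among at most three distinct vertices of the cube. No three vertices are collinear, so the frame is 3-wise independent.

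Fix $i$. The variables $t=\theta(\mathbf e_i)$ and $s_l=\theta(\beta_l\mathbf e_i)$, $1\le l\le m$, are independent and uniform. For the canonical dual,
$$R_i=\Lambda^{-1}\sum_{\mathbf h}(1+\langle\mathbf h,\boldsymbol\beta\rangle)\,\tau(t+\langle\mathbf h,\mathbf s\rangle).$$
The polynomial of Lemma 2.1 is
$$D(\mathbf s)=\frac{2^m}\Lambda\Big(\prod_l\cos2\pi s_l+\mathrm i\sum_l\beta_l\sin2\pi s_l\prod_{k\ne l}\cos2\pi s_k\Big).$$
Hence $\|D\|_1\le(1+\alpha)(2/\pi)^m\le2(N/d)^{-\gamma}$. Apply Lemma 2.1 at level $\lambda/\sqrt d$ and sum over $i$. ∎

**Example.** The gain in Theorem 1.2 can already occur for a step of order $1/N$. Take $d=2$ and $\alpha=1$. The frame consists of the points $(1,j/n)$ and $(j/n,1)$, $|j|<n$, equally spaced on two sides of a square. Let $\mathbf X$ be uniform on $[0,1]^2$ and let $\Delta=1/n$. The dual in Theorem 1.2(i) reconstructs the first coordinate as
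$$\hat X_1=\Delta\sum_{|j|<n}\frac{n-|j|}{n^2}\Big\lfloor nX_1+jX_2+\frac12\Big\rfloor,$$
and the second symmetrically.

The pair $(nX_1,X_2)$ modulo 1 is exactly uniform on $\mathbb T^2$, so no passage to the limit is needed. The rounding errors in this sum are pairwise independent, and therefore
$$\mathbf E(X_1-\hat X_1)^2=\frac{\Delta^2}{12}\sum_{|j|<n}\frac{(n-|j|)^2}{n^4}=\frac{2n^2+1}{36n^3}\,\Delta^2 .$$
The root mean square error thus exceeds $\Delta/\sqrt{18n}$, as the WNH predicts. Nevertheless, by Lemma 2.1,
$$\operatorname{Prob}\big(|X_1-\hat X_1|\le5\Delta/n\big)\ge\tfrac9{10}.$$
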